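\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\I}{\imath}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Optimal gauges in projection based embedding theory for on-site defects in crystals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection based embedding theory (PET) is commonly set up in two steps. An orthonormal basis, or gauge, of the occupied space of a reference system is computed, and then all but $n$ of its orbitals are frozen. We determine how much can be gained by optimizing both steps, for linear tight binding models of large $d$-dimensional crystals with one on-site defect whose position is not known when the gauge is chosen. For a class of insulators that includes all gapped periodic discrete Schr\"odinger operators, every gauge has energy error at least $\exp(-Cn^{1/d})$ on average over the position. Exponentially localized orbitals attain this rate, up to the constant, for finite range hopping and defects too weak to close the gap. For single band metals in $d\ge2$ whose Fermi surface is smooth and has nonzero Gaussian curvature somewhere, the optimal error is $n^{-2/(d-1)}\log n$ up to constant factors, and we construct a gauge of anisotropic wave packets that attains it. If the orbitals are instead selected by the distance of their centers from the defect, no gauge does better than $n^{-1/d}\log n$ in such metals.
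\end{abstract}

\section{Introduction}

Quantum embedding methods reuse a reference calculation in order to treat a local modification cheaply. In the projection based embedding theory (PET) of Manby et al.~\cite{Manby}, the reused object is a subspace of occupied orbitals. Lin and Zepeda-N\'u\~nez~\cite{LZ} cast the method as a constrained trace minimization. Let $P_0$ be the density matrix of a reference Hamiltonian $H_0$ with $N_e$ electrons, and let $P_b\le P_0$ be an orthogonal projector, called the bath projector. For a perturbed Hamiltonian $H$, the exact and the embedded energies are
\begin{equation}\label{eqn:pet}
E=\min_{P}\Tr[HP],\qquad E^{\mathrm{PET}}=\min_{P\ge P_b}\Tr[HP],
\end{equation}
where $P$ runs over orthogonal projectors of rank $N_e$. The second problem involves only $N_s=N_e-\Tr P_b$ eigenvectors.

In \cite[Section 5]{LZ} the bath is obtained in two steps. First, a localization method produces an orthonormal basis $\Phi=(\varphi_i)$ of the range of $P_0$, using the reference system alone. We call any such basis a \emph{gauge}. Second, a set $S$ of system orbitals is selected, and
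\begin{equation}\label{eqn:bath}
P_b=\sum_{i\notin S}\varphi_i\varphi_i^*.
\end{equation}
For the larger molecules in \cite{LZ}, the set $S$ consists of the orbitals whose pivots lie in a ball around the modified atom. That paper leaves the convergence rate in $|S|$ open. Its authors expect nearsightedness to govern the rate in gapped systems, but they observe better accuracy than localization estimates suggest.

We ask how accurate the two step procedure can be made. We allow every gauge, localized or not, and every rule for selecting $S$, including one that knows the exact solution. The only requirement is that the same gauge serves all positions of the defect.

\medskip\noindent\textbf{Related works:}

Standard gauges are described in \cite{MV,SCDM}. Decay estimates for density matrices and Wannier functions \cite{PK,BBR,Brouder} lead to upper bounds on embedding errors. There are also topological obstructions to localization \cite{MPPT}. These concern the decay of individual orbitals, and by themselves do not bound the error of the best $n$ orbitals from below.

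Much faster convergence is possible when the orbitals are rebuilt for each position of the defect. This is the setting of Krylov methods for low rank updates \cite{BCKS}, and of bath compression for impurity models \cite{BG,ABC,JJP}. Remark~\ref{rem:adapted} gives the corresponding rates for PET.

For metals, the localized functions of \cite{CGLM} span a space larger than the occupied one, so they do not form a gauge. Haegeman et al.~\cite{Haegeman} give rigorous wavelet descriptions of a one dimensional Fermi sea and of a square one, whose boundary is flat. Our construction handles curved boundaries. It borrows the parabolic scaling of curvelets \cite{CD}, Meyer's wavelets \cite{Daub}, and the idea of smooth folding from local cosine bases \cite{CM}. Our lower bounds use the dyadic kernels from Tomas's proof of the restriction theorem \cite{Tomas}, and a discrete inequality of Logvinenko--Sereda type, cf.~\cite{Kov}. We know of no earlier lower bound for PET that is valid for all gauges.

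\medskip\noindent\textbf{Contribution:}

We consider periodic tight binding models with a rank one on-site defect. For each $n$ the crystal is taken sufficiently large, and its side is a power of two. The lower bounds hold for every fixed nonzero defect strength, on average over the position. The upper bounds hold at every position.

First, for insulators satisfying a condition on the two ends of the spectrum, every gauge has error at least $\exp(-Cn^{1/d})$ (Theorem~\ref{thm:ins}). Exponentially localized gauges give $C\exp(-cn^{1/d})$ when the hopping has finite range and the defect is too weak to close the gap. In this setting the expectation of \cite{LZ} is therefore correct, and no localization method can improve the exponent $1/d$.

Second, for single band metals with a smooth Fermi surface that has nonzero Gaussian curvature at some point, the optimal error is of exact order
\[
n^{-2/(d-1)}\log n
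\]
(Theorems~\ref{thm:metal} and~\ref{thm:upper}). Selecting the orbitals centered in a ball gives at best $n^{-1/d}\log n$, whatever the gauge. Thus in three dimensions, and up to logarithms, accuracy $\varepsilon$ requires at least $\varepsilon^{-3}$ orbitals with selection by distance, whereas $\varepsilon^{-1}$ orbitals are necessary and sufficient with the optimal procedure.

All results concern the linear problem \eqref{eqn:pet}. We do not treat self-consistency or the perturbative correction of \cite{LZ}.

\medskip\noindent\textbf{Organization:}

Section~\ref{sec:setup} relates the energy error to the approximation of resolvent vectors. Sections~\ref{sec:ins} and~\ref{sec:metal} prove the lower bounds for insulators and metals. Section~\ref{sec:gauge} constructs the optimal gauge for metals, and Section~\ref{sec:conclusion} concludes.

\section{PET for an on-site defect}\label{sec:setup}

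\subsection{The model}
Let $\Lambda=(\ZZ/L\ZZ)^d$, where $L$ is a power of two, and let $N=L^d$. For $u:\Lambda\to\CC^q$ and $\theta\in\Lambda^*=L^{-1}\ZZ^d/\ZZ^d$ we write
\[
\hat u(\theta)=\sum_x u(x)e^{-2\pi\I\theta\cdot x},\qquad \norm{u}^2=\frac1N\sum_\theta|\hat u(\theta)|^2 .
\]
The reference Hamiltonian $H_0$ multiplies $\hat u$ by a Hermitian $q\times q$ matrix $h(\theta)$, which is a smooth function on $\RR^d/\ZZ^d$ independent of $L$. The Fermi level is zero, so $P_0$ is the projector onto the negative spectral subspace, and $N_e=\Tr P_0$. We denote the smallest nonnegative eigenvalue of $H_0$ by $\mu_L$.

Fix a unit vector $v\in\CC^q$ and a real number $t\neq0$. Let $e_x$ equal $v$ in the cell $x$ and zero elsewhere. The Hamiltonian with a defect at $x$ is
\[
H=H_0+t\,e_xe_x^* .
\]
For the bath \eqref{eqn:bath} we define
\[
\err(\Phi,x,S)=E^{\mathrm{PET}}-E,\qquad \err_n(\Phi,x)=\min_{|S|\le n}\err(\Phi,x,S).
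\]
The trial projector $P_0$ shows that $0\le\err\le2|t|$. Positive constants $c,C$ may depend on $d,h,v,t$, but not on $n$, $L$, $x$ or the gauge. We work under one of two assumptions.

\smallskip
\noindent\textbf{(I) Insulator.} Every $h(\theta)$ has eigenvalues of both signs and none in $(-\gamma,\gamma)$, where $\gamma>0$. The lowest eigenvalue attains its minimum at exactly one $\theta$. There it is simple, and its eigenvector is not orthogonal to $v$. The same holds for the maximum of the highest eigenvalue.

\smallskip
\noindent\textbf{(M) Metal.} We have $d\ge2$ and $q=v=1$. The Fermi surface $\Sigma=\{h=0\}$ is nonempty, and $\nabla h\ne0$ on $\Sigma$. We write $\Omega=\{h<0\}$.

\begin{rem}\rm
Assumption (I) holds for every nearest neighbor operator $-\Delta+V$ on $\ZZ^d$ with real periodic $V$, provided that zero lies in a gap between bands and $v$ is a site of the unit cell. Indeed, by the Perron--Frobenius theorem there is a positive periodic ground state $\psi$. The energy per cell of a Bloch function $u$, measured from the ground state level, is the sum over edges of $\psi(y)\psi(y')|(u/\psi)(y)-(u/\psi)(y')|^2$. It vanishes only for multiples of $\psi$. Conjugation by $(-1)^{y_1+\dots+y_d}$ gives the claim at the top of the spectrum.

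Assumption (M) holds for $h=-\mu-\sum_j\cos2\pi\theta_j$ with $-d<\mu<2-d$. Here $\Sigma$ is a compact hypersurface of $\RR^d$, so its Gaussian curvature is nonzero somewhere.
\end{rem}

Let $(\lambda_k,\psi_k)$ be the eigenpairs of $H$ in increasing order. The probability measure
\[
\nu_L=\sum_k|e_x^*\psi_k|^2\delta_{\lambda_k}
\]
does not depend on $x$.

\begin{lemma}\label{lem:nu}
As $L\to\infty$, $\nu_L$ converges weakly to a measure $\nu$. It has a continuous positive density on an open interval. Under {\rm(M)} this interval contains $0$. Under {\rm(I)} it lies within the range of the highest band.
\end{lemma}

\begin{proof}
By the Sherman--Morrison formula, the Stieltjes transform of $\nu_L$ tends to $G/(1+tG)$, where $G(z)=\int v^*(h(\theta)-z)^{-1}v\ud\theta$. Suppose that the measure with transform $G$ has a smooth positive density $\varrho$ on an open interval. Then $G$ extends continuously to that interval from above, with imaginary part $\pi\varrho$. Hence $\nu$ has the density $\varrho/|1+tG|^2$ there.

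Under (M), the coarea formula gives such an interval around $0$. Under (I), energies slightly below the top of the spectrum are attained only by the highest band and only near its maximizer. There the band is smooth and has positive overlap with $v$. Sard's theorem gives an interval of regular values, to which the coarea formula applies.
\end{proof}

\subsection{Energy estimates}
For $\lambda>0$ put $r_{\lambda,x}=(\lambda-H_0)^{-1}P_0e_x$, with the inverse taken on the range of $P_0$. Applying $P_0$ to the eigenvalue equation gives
\begin{equation}\label{eqn:psi}
P_0\psi_k=t\,(e_x^*\psi_k)\,r_{\lambda_k,x}\qquad(\lambda_k>0).
\end{equation}
The next two propositions hold for any orthogonal projector $P_b\le P_0$.

\begin{proposition}[Lower estimate]\label{prop:low}
We have
\[
E^{\mathrm{PET}}-E\ge t^2\int_{\lambda>\mu_L}(\lambda-\mu_L)\norm{P_br_{\lambda,x}}^2\ud\nu_L(\lambda).
\]
\end{proposition}

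\begin{proof}
For a projector $P\ge P_b$ of rank $N_e$,
\[
\Tr[HP]-E=\sum_k(\lambda_k-\lambda_{N_e})\big(\norm{P\psi_k}^2-\mathbf 1_{k\le N_e}\big).
\]
Every term is nonnegative, and $\lambda_{N_e}\le\mu_L$ by interlacing. Keep the terms with $\lambda_k>\mu_L$, and use $\norm{P\psi_k}\ge\norm{P_b\psi_k}$ and \eqref{eqn:psi}.
\end{proof}

\begin{proposition}[Upper estimate]\label{prop:up}
For $\mu\ge0$ define
\[
W(\mu)=2t^2\int_{\lambda>\mu}\norm{(\lambda-H_0)^{1/2}P_br_{\lambda,x}}^2\ud\nu_L(\lambda)+|t|\,\norm{P_be_x}^2 .
\]
{\rm(a)} Under {\rm(I)}, if $|t|<\gamma$, then $E^{\mathrm{PET}}-E\le W(0)$.

\noindent{\rm(b)} If $\mu_L\le\delta$ and the range of $P_0-P_b$ contains a unit vector $\varphi$ with $\varphi^*H_0\varphi\ge-\delta$, then $E^{\mathrm{PET}}-E\le W(\delta)+3\delta$.
\end{proposition}

\begin{proof}
We first remove the trace constraint, and set
\[
F(\mu)=\min_{P_b\le X\le I}\Tr[(H-\mu)X]-\min_{0\le X\le I}\Tr[(H-\mu)X].
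\]
Let $Q$ be the spectral projector of $H$ for $(\mu,\infty)$. The second minimum is attained at $I-Q$. In the first we try $X=I-(I-P_b)Q(I-P_b)$, which gives
\begin{align*}
F(\mu)&\le\Tr[(H-\mu)(P_bQ+QP_b-P_bQP_b)]\\
&=\sum_{\lambda_k>\mu}(P_b\psi_k)^*(2\lambda_k-\mu-H_0)P_b\psi_k-t\norm{QP_be_x}^2\le W(\mu).
\end{align*}
The last step uses \eqref{eqn:psi} and the negativity of $H_0$ on the range of $P_0$.

Let $\hat H$ and $\hat H_0$ be the compressions of $H$ and $H_0$ to the kernel of $P_b$, and let $\hat\lambda_k$ be the ordered eigenvalues of $\hat H$. Then $E^{\mathrm{PET}}=\Tr[HP_b]+\sum_{k\le N_s}\hat\lambda_k$, while the first minimum in $F(\mu)$ equals $\Tr[(H-\mu)P_b]+\sum_k\min(\hat\lambda_k-\mu,0)$. The matrix $\hat H_0$ is the direct sum of a negative definite block of size $N_s$ and the unoccupied part of $H_0$.

In case (a), neither $H_0$ nor $\hat H_0$ has spectrum in $(-\gamma,\gamma)$. Hence $H$ and $\hat H$ have exactly $N_e$ and $N_s$ negative eigenvalues, and $E^{\mathrm{PET}}-E=F(0)$.

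In case (b), interlacing with $\hat H_0$ gives
\[
\hat\lambda_{N_s-1}<0,\qquad\hat\lambda_{N_s}\le\delta,\qquad\hat\lambda_{N_s+1}\ge-\delta,\qquad\hat\lambda_{N_s+2}\ge0,
\]
whenever these indices exist. Therefore $E^{\mathrm{PET}}-E\le F(0)+\delta$. Moreover $F$ is continuous and piecewise linear, with slope $\#\{\lambda_k<\mu\}-\Tr P_b-\#\{\hat\lambda_k<\mu\}$. For $\mu>0$ this expression vanishes when $t=0$, and a rank one perturbation changes each count by at most one. Thus $F(0)\le F(\delta)+2\delta$.
\end{proof}

\begin{rem}\label{rem:adapted}\rm
Suppose the bath may be built for one known $x$, as in the shell Krylov constructions of \cite{ABC,JJP}. Let $\Pi_1,\dots,\Pi_k$ be the spectral projectors of the $k$ dyadic shells of occupied energies farthest from zero. Let the range of $P_0-P_b$ be spanned by the vectors $H_0^j\Pi_se_x$ with $0\le j<k$ and $s\le k$. On each shell, a Taylor polynomial of degree $k-1$ approximates $\kappa\mapsto(\lambda-\kappa)^{-1}$ with relative error $3^{-k}$. For large $L$, Proposition~\ref{prop:up} then gives the error $Ce^{-c\sqrt{N_s}}$ under (M), with $\delta=C2^{-k}$. Under (I) with $|t|<\gamma$ there are only boundedly many shells, and it gives $Ce^{-cN_s}$. The slower rates below are thus the price of using one gauge for all positions.
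\end{rem}

\subsection{Exchanging sites and orbitals}
Fix a gauge and a selection $S_x$ for every site. Let
\[
T_i=\{x:\ i\in S_x\}
\]
be the set of sites that select the orbital $i$. If $|S_x|\le n$ for all $x$, then
\begin{equation}\label{eqn:count}
\sum_i|T_i|\le nN .
\end{equation}
For a function $f$ on the occupied spectrum, define
\[
u_i^f(x)=e_x^*f(H_0)\varphi_i,\qquad D(f)^2=\frac1N\sum_i\sum_{x\notin T_i}|u_i^f(x)|^2 .
\]
Then $D$ is a seminorm, and both $D(f)$ and $\norm{u_i^f}$ are at most $\sup|f|$. Put $f_z(\kappa)=(z-\kappa)^{-1}$. Averaging Proposition~\ref{prop:low} over $x$ and exchanging the sums yields
\begin{equation}\label{eqn:mean}
\mathcal E:=\frac1N\sum_x\err(\Phi,x,S_x)\ge t^2\int_{\lambda>\mu_L}(\lambda-\mu_L)D(f_\lambda)^2\ud\nu_L(\lambda).
\end{equation}
A small mean error therefore forces the filtered orbitals to concentrate on sets of average size $O(n)$. In the next two sections we limit this concentration by uncertainty principles.

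\section{PET for insulators}\label{sec:ins}

\begin{theorem}\label{thm:ins}
Assume {\rm(I)}. There is a constant $C$ such that for every $n\ge1$, all $L\ge L_0(n)$, and every gauge $\Phi$,
\[
\frac1N\sum_x\err_n(\Phi,x)\ge e^{-Cn^{1/d}} .
\]
\end{theorem}

The exponent $1/d$ comes from the following lemma, in which the set $T$ may have any shape. We write $\norm{u}_{T^c}$ for the $\ell^2$ norm outside $T$.

\begin{lemma}\label{lem:up}
Let $s\ge1$ be an integer and $L>2s$. Suppose that $u:\Lambda\to\CC$ has $\hat u$ supported in a cube $|\theta-\theta_0|_\infty\le10^{-3}$. If $|T|\le s^d$, then $\norm u\le30^{ds}\norm u_{T^c}$.
\end{lemma}

\begin{proof}
Let $d=1$, fix $x\in T$, and put $w(j)=e^{-2\pi\I\theta_0j}u(x+j)$. By the Cauchy--Schwarz inequality in $\theta$, the forward differences of $w$ of order $s$ are bounded by $\sigma=(2\pi10^{-3})^s\norm u$. Let $p$ be the polynomial of degree less than $s$ that interpolates $w$ at $0,\dots,s-1$. Summing the differences $s$ times gives
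\[
|w(j)-p(j)|\le\binom js\sigma\le4^s\sigma\qquad(0\le j\le2s).
\]
There are $s$ integers $j\in[1,2s]$ with $x+j\notin T$. The absolute values at $0$ of the Lagrange polynomials for these nodes add up to at most
\[
\sum_{a=1}^s\frac{(2s)^{s-1}}{(a-1)!\,(s-a)!}=\frac{(4s)^{s-1}}{(s-1)!}\le11^s .
\]
Hence $|u(x)|=|p(0)|\le11^s\norm u_{T^c}+44^s\sigma$. Since $\sqrt s\,44^s\sigma\le\norm u/2$, summation over $x\in T$ gives
\[
\norm u\le2(1+\sqrt s\,11^s)\norm u_{T^c}\le30^s\norm u_{T^c}.
\]

For $d>1$, let $J$ be the set of $j$ for which the slice $x_d=j$ contains more than $s^{d-1}$ points of $T$. Then $|J|\le s$. Restrictions of $u$ to coordinate lines and slices satisfy the same Fourier support condition. The case $d=1$ on each line, followed by induction on each slice outside $J$, gives
\[
\norm u^2\le30^{2s}\sum_{j\notin J}\norm{u(\cdot,j)}^2\le30^{2ds}\norm u_{T^c}^2 .
\]
\end{proof}

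{\em Proof of Theorem~\ref{thm:ins}}.
Take any selections with $|S_x|\le n$. Let $\kappa_0$ be the minimum of the lowest band, attained at $\theta_0$. Choose a cube $U$ centered at $\theta_0$, as small as Lemma~\ref{lem:up} requires, on which this band is simple and the overlap of its eigenvector with $v$ is bounded below. By (I) there is $g>0$, with $\kappa_0+2g<0$, such that only the lowest band over $U$ has energies below $\kappa_0+2g$. We estimate $D(f)$ from both sides for
\[
f(\kappa)=e^{k(\kappa_0+g-\kappa)},\qquad k=C_1n^{1/d},
\]
where $C_1$ is a large constant.

\emph{Step 1: lower bound on $D(f)$.} Let $\Pi$ be the spectral projector of $H_0$ for $[\kappa_0,\kappa_0+g]$. For large $L$ its rank is at least $aN$, with $a>0$ fixed. The numbers $\norm{\Pi\varphi_i}^2\le1$ add up to this rank, and there are at most $qN$ of them. So at least $aN/2$ of them are at least $a/(2q)$. By \eqref{eqn:count}, at least $aN/4$ of these indices also satisfy $|T_i|\le4n/a$.

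For such an index write $u_i^f=u'+u''$, where $u'$ is the contribution of the lowest band over $U$. Then $\norm{u''}\le e^{-gk}$. Also $\norm{u'}\ge c\norm{\Pi\varphi_i}$, because $f\ge1$ on $[\kappa_0,\kappa_0+g]$. Lemma~\ref{lem:up} with $s=\lceil(4n/a)^{1/d}\rceil$ gives
\[
\norm{u_i^f}_{T_i^c}\ge c\,30^{-ds}-e^{-gk}.
\]
For $C_1$ large, summation over these indices shows that
\begin{equation}\label{eqn:Dlow}
D(f)\ge e^{-Cn^{1/d}} .
\end{equation}

\emph{Step 2: upper bound on $D(f)$.} Let $J$ be a compact subinterval, of positive length, of the interval in Lemma~\ref{lem:nu}. It lies strictly above $\lim_L\mu_L$. On $[0,\infty)$ the function $\lambda\mapsto D(f_\lambda)$ is bounded by $\gamma^{-1}$ and has Lipschitz constant at most $\gamma^{-2}$. Weak convergence is uniform on uniformly bounded and uniformly Lipschitz families. Thus \eqref{eqn:mean} implies
\[
\int_JD(f_\lambda)^2\ud\lambda\le C\varepsilon,\qquad\varepsilon:=\mathcal E+o_L,
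\]
where $o_L\to0$ as $L\to\infty$, independently of the gauge and the selections. We may assume $\varepsilon\le1$. The Lipschitz bound then gives $D(f_\lambda)\le C\varepsilon^{1/3}$ on $J$.

Consider the region of the Riemann sphere at distance more than $\gamma/3$ from $[\kappa_0,-\gamma]$. There $D(f_z)$ is the norm of a holomorphic vector function, so its logarithm is subharmonic, and $D(f_z)\le3/\gamma$. Apply the two-constant theorem \cite{Ransford} in this region with $J$ removed. The harmonic measure of $J$ is bounded below on the contour $\mathcal C$ at distance $\gamma/2$ from $[\kappa_0,-\gamma]$. Hence $D(f_z)\le C\varepsilon^\omega$ on $\mathcal C$, with $\omega>0$ fixed. Cauchy's formula $f=(2\pi\I)^{-1}\oint_{\mathcal C}f(z)f_z\ud z$ now gives
\[
D(f)\le Ce^{Ck}\varepsilon^\omega .
\]
Comparison with \eqref{eqn:Dlow} yields $\varepsilon\ge e^{-Cn^{1/d}}$. For large $L$ the term $o_L$ is at most half of this bound.\qquad\endproof

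\begin{proposition}[Sharpness]\label{prop:wannier}
Assume {\rm(I)}, let $h$ be a trigonometric polynomial, and let $|t|<\gamma$. Suppose that $|\varphi_i(y)|\le Be^{-|y-x_i|/B}$ for all $i$ and $y$, and that each cell contains at most $B$ of the centers $x_i$. Then $\err_n(\Phi,x)\le Ce^{-cn^{1/d}}$ for all $x$ and $n$, with constants that also depend on $B$.
\end{proposition}

\begin{proof}
The symbol of $(\lambda-H_0)^{-1}P_0$ is $(2\pi\I)^{-1}\oint_{\mathcal C}(\lambda-z)^{-1}(z-h(\theta))^{-1}\ud z$. It is analytic and bounded in a fixed complex strip, uniformly for $\lambda\ge0$. So $r_{\lambda,x}$ decays exponentially away from $x$, and
\[
|\varphi_i^*r_{\lambda,x}|+|\varphi_i^*e_x|\le Ce^{-c|x-x_i|}.
\]
Select the $n$ orbitals with the nearest centers and apply Proposition~\ref{prop:up}(a).
\end{proof}

Such gauges exist, for example, for real Hamiltonians in dimension $d\le3$ \cite{Brouder}.

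\section{PET for metals}\label{sec:metal}

\begin{theorem}\label{thm:metal}
Assume {\rm(M)}.

\noindent{\rm(a)} Suppose that the Gaussian curvature of $\Sigma$ is nonzero at some point. Then for every $n\ge2$, all $L\ge L_0(n)$, and every gauge,
\[
\frac1N\sum_x\err_n(\Phi,x)\ge c\,n^{-2/(d-1)}\log n .
\]
{\rm(b)} Let $R\ge2$ and $L\ge L_0(R)$. Take any gauge, assign an arbitrary center $x_i\in\Lambda$ to each orbital, and let $S_x=\{i:|x_i-x|\le R\}$. Then
\[
\frac1N\sum_x\err(\Phi,x,S_x)\ge c\,R^{-1}\log R .
\]
\end{theorem}

In (b) the mean $n$ of $|S_x|$ is comparable to $R^d$, so the bound is of order $n^{-1/d}\log n$. It covers the SCDM gauge with its pivots as centers.

\begin{proof}
We build a matrix $M$ that detects the jump of the occupation across $\Sigma$, but whose quadratic form is small on vectors with small support.

Choose a point of $\Sigma$, with nonzero curvature in case (a). After permuting and reflecting coordinates, $\Omega$ is given near this point by $\theta_d<g(\theta')$, where $\theta=(\theta',\theta_d)$. Let $\chi(\theta')\ge0$ be a nonzero smooth cutoff supported close to the point. For a nonzero $\zeta\in C_c^\infty(1,2)$ with $\zeta\ge0$, set
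\[
w(s)=-\int\zeta(\xi)\sin(2\pi\xi s)\ud\xi .
\]
This is a real Schwartz function, and $\int_{-\infty}^0w=\int\zeta(\xi)(2\pi\xi)^{-1}\ud\xi>0$. For small $\delta>0$, let $m$ be the periodization of
\[
\chi(\theta')\,w\big((\theta_d-g(\theta'))/\delta\big),
\]
and let $M$ be the Fourier multiplier on $\ell^2(\Lambda)$ with symbol $m$. We have $|m|\le C$ and $\int m^2\le C\delta$. The entries of $M$ are $M_{xy}=\sum_{k\in\ZZ^d}\check m(x-y+Lk)$, where
\begin{equation}\label{eqn:kernel}
\check m(x)=\delta\,\hat w(-\delta x_d)\int\chi(\theta')e^{2\pi\I(x'\cdot\theta'+x_dg(\theta'))}\ud\theta' .
\end{equation}
This vanishes unless $1<\delta|x_d|<2$. In case (a), stationary phase \cite[Chapter VIII]{Stein} bounds the integral by $C|x|^{-(d-1)/2}$. Since $\check m$ is summable, for large $L$ we obtain in that case
\begin{equation}\label{eqn:entries}
\max_{x,y}|M_{xy}|\le C\delta^{(d+1)/2}.
\end{equation}

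Let $C_0\delta\le\lambda\le1$, with $C_0$ a large constant. Put $f=\lambda f_\lambda$ and $u_i=u_i^f$. On $\Omega$ we have $0<f(h)\le1$ and $1-f(h)^2\le2|h|/\lambda$. The rapid decay of $w$ gives $\int_\Omega m=c_0\delta+O(\delta^2)$ with $c_0>0$, and $\int|hm|\le C\delta^2$. Hence $\int_\Omega f(h)^2m\ge3c_0\delta/4$ if $C_0$ is large enough. For fixed $\delta$ the Riemann sums converge uniformly in $\lambda$, so for large $L$,
\begin{equation}\label{eqn:trace}
\frac1N\sum_iu_i^*Mu_i=\frac1N\sum_{\theta\in\Omega\cap\Lambda^*}f(h(\theta))^2m(\theta)\ge\frac{c_0\delta}2 .
\end{equation}
This trace is the same for every gauge.

Now split $u_i=a_i+b_i$, with $a_i$ supported on $T_i$ and $b_i$ on its complement. Then
\[
u_i^*Mu_i=a_i^*Ma_i+2\,\mathrm{Re}\,b_i^*Mu_i-b_i^*Mb_i .
\]
We have $\sum_i\norm{b_i}^2=ND(f)^2$, and $\sum_i\norm{Mu_i}^2\le\Tr M^2\le C\delta N$ for large $L$. Thus \eqref{eqn:trace} implies
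\begin{equation}\label{eqn:key}
\frac{c_0\delta}2\le\frac1N\sum_i|a_i^*Ma_i|+C\sqrt\delta\,D(f)+CD(f)^2 .
\end{equation}

In case (a), we use $\norm{a_i}_{\ell^1}^2\le|T_i|$ together with \eqref{eqn:count} and \eqref{eqn:entries}. The first term on the right of \eqref{eqn:key} is then at most $Cn\delta^{(d+1)/2}$. This is at most $c_0\delta/4$ for $\delta=c_1n^{-2/(d-1)}$ with $c_1$ small. In case (b), each $T_i$ has diameter at most $2R$. For $\delta=c_1/R$ with $c_1\le1/2$ and $L\ge3/\delta$, the first term vanishes by \eqref{eqn:kernel}.

In both cases $D(f)^2\ge c\delta$, that is,
\[
D(f_\lambda)^2\ge c\,\delta\lambda^{-2}\qquad(C_0\delta\le\lambda\le1).
\]
By Lemma~\ref{lem:nu}, the density of $\nu$ is bounded below on some interval $[0,\lambda_*]$ with $0<\lambda_*\le1$. Since $\mu_L\to0$, \eqref{eqn:mean} gives $\mathcal E\ge c\,\delta\log(\lambda_*/(C_0\delta))$ for large $L$. Taking $c_1\le\lambda_*/C_0$ proves both claims.
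\end{proof}

\section{Construction of an optimal gauge for metals}\label{sec:gauge}

\begin{theorem}\label{thm:upper}
Assume {\rm(M)}. There are gauges $\Phi_L$, depending only on $h$ and $L$, with the following property. For every $t$ there is a constant $C$ such that, for every $n\ge2$ and all $L\ge L_0(n,t)$,
\[
\max_x\err_n(\Phi_L,x)\le C\,n^{-2/(d-1)}\log n .
\]
\end{theorem}

We cut the Fermi sea into polyhedra that become thin near $\Sigma$. On each of them we then find an orthonormal basis in which every plane wave has few significant coefficients.

\subsection{Decomposition of the Fermi sea}
A \emph{prism} is a set which, after permuting and reflecting coordinates, has the form
\[
K=\{\theta:\ \theta'\in Q,\ a(\theta')<\theta_d<b(\theta')\}.
\]
Here $Q$ is an open coordinate cube, $a$ and $b$ are affine, and $0<\sup_Q(b-a)\le3\inf_Q(b-a)$. The vertices of $Q$ and the coefficients of $a,b$ are required to be dyadic rationals.

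Each prism has normalized affine coordinates $y$. The variable $y'$ rescales $Q$ to $(-1,1)^{d-1}$, and $y_d$ is $\theta_d-(a+b)(\theta')/2$ divided by the value of $(b-a)/2$ at the center of $Q$. In these coordinates
\begin{equation}\label{eqn:prism}
K=\{|y'|_\infty<1,\ |y_d|<1+\sigma\cdot y'\},\qquad|\sigma|_1\le1/2 .
\end{equation}
The norm of $C^p(K)$ is always taken in the variables $y$. The volume $|K|$ is taken in the variables $\theta$. Put $\beta=(d-1)/(d+1)$.

\begin{lemma}\label{lem:dec}
Up to a null set, $\Omega$ is a disjoint union of prisms with the following properties.

\noindent{\rm(i)} There are numbers $\epsilon_K>0$ such that $-h\ge\epsilon_K$ on $K$ and $\norm h_{C^p(K)}\le C_p\epsilon_K$ for all $p\ge0$.

\noindent{\rm(ii)} For every $V>0$, at most $CV^{-\beta}$ prisms have $|K|\ge V$.
\end{lemma}

\begin{proof}
\emph{Step 1: charts.} Cut the torus into closed cubes of a small side $\ell=2^{-j_0}$. Shift the grid by a dyadic rational vector so that its hyperplanes are transversal to $\Sigma$. This is possible because the critical values of each coordinate on $\Sigma$ form a compact null set. The interiors of the cubes contained in $\Omega$ are taken as prisms.

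If $\ell$ is small, each cube that meets $\Sigma$ can be written as $Q_0\times[0,\ell]$ after permuting, reflecting and translating coordinates, in such a way that
\[
h=(\theta_d-g(\theta'))\,u(\theta)
\]
on it, with $g,u$ smooth and $u>0$. By transversality, $0$ and $\ell$ are regular values of $g$. Choose an integer $\Gamma\ge1$ such that, on every subcube of $Q_0$ of side $r$, the function $g$ oscillates by at most $\Gamma r$ and is within $\Gamma r^2$ of an affine function with dyadic rational coefficients.

\emph{Step 2: columns and boxes.} Let $Q\subset Q_0$ be a dyadic cube of side $r$. A \emph{column} over $Q$ is a set $\{\theta'\in Q,\ z<\theta_d<g(\theta')\}$ whose floor $z$ satisfies $20\Gamma r\le g-z\le Cr$ on $Q$. A \emph{box} is a set $Q\times(z,z')$ on which $r\le g-\theta_d\le Cr$.

Divide $Q_0$ into dyadic cubes of a fixed side $r_0\le\ell/(100\Gamma)$. If a starting cube has $\sup_Qg\le\ell$, apply the following rule.
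\begin{itemize}
\item If $\inf_Qg\ge20\Gamma r$, take the column with floor $0$. If $\sup_Qg\le0$, discard $Q$. Otherwise apply this rule to the dyadic children of $Q$.
\end{itemize}
If a starting cube has $\sup_Qg>\ell$, take the box $Q\times(0,\ell-40\Gamma r_0)$ and apply a second rule, in which $z=\ell-40\Gamma r$.
\begin{itemize}
\item If $\sup_Qg\le\ell$, take the column with floor $z$. If $\inf_Qg\ge\ell+r$, take the box $Q\times(z,\ell)$. Otherwise take the box $Q\times(z,\ell-20\Gamma r)$ and apply this rule to the children of $Q$.
\end{itemize}
On a cube subdivided by the first rule, $|g|\le21\Gamma r$. On a cube subdivided by the second, $-\Gamma r\le g-\ell\le(\Gamma+1)r$. These bounds, applied to the parent, show that the pieces are indeed columns and boxes. For $r=r_0$ the upper bounds $Cr$ hold because $r_0$ is fixed.

Since $0$ and $\ell$ are regular values, the subdivided cubes of side $r$ have total measure $O(r)$. So there are $O(r^{2-d})$ columns and boxes of side $r$. Together they cover the part of $\Omega$ in the chart up to a null set.

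\emph{Step 3: prisms.} Boxes are already prisms. Consider a column of side $r$, and put $\rho_i=\Gamma r4^{-i}$ for $i\ge0$. For each dyadic subcube $Q'$ of side $2^{-i}r$, choose an affine $b_{Q'}$ with dyadic rational coefficients such that
\[
9\rho_i\le g-b_{Q'}\le11\rho_i\quad\text{on }Q'.
\]
For $i\ge1$, take the region over $Q'$ between the function of its parent and $b_{Q'}$. Its thickness lies in $[25\rho_i,35\rho_i]$. For $i=0$, take the region between the floor and $b_Q$. Its thickness is at least $9\rho_0$ and oscillates by at most $3\rho_0$. These regions are prisms, and they exhaust the column up to a null set.

On a prism of generation $i$, the depth $g-\theta_d$ is comparable to $\rho_i$. Its $y$-derivatives of order two or more are $O(4^{-i}r^2)=O(\rho_i)$. By interpolation, its first derivatives are also $O(\rho_i)$. The factor $u$ is bounded below and has bounded $y$-derivatives, so (i) follows. The same argument applies to boxes, with $r$ in place of $\rho_i$.

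Generation $i$ of a column consists of $2^{i(d-1)}$ prisms of volume at most $Cr^d2^{-i(d+1)}$. Thus each column or box contributes at most $C(r^d/V)^\beta$ prisms with $|K|\ge V$. Since $2-d+d\beta=2/(d+1)>0$, the sum over dyadic $r$ converges. This proves (ii).
\end{proof}

\subsection{An orthonormal basis on a prism}
The top and bottom of a prism need not be parallel, so tensor product bases do not apply directly. We first transform the prism unitarily into two parallelepipeds. Norms of functions of $\theta$ below carry the weight $1/N$ per grid point.

\begin{lemma}\label{lem:basis}
For every prism $K$ and every $L$ there is an orthonormal basis of the functions on $K\cap\Lambda^*$ with the following property. Let $\eta>0$, $0<\tau\le1$, $L\ge L_0(K,\tau)$ and $x\in\Lambda$. Then there is a set of at most $C\tau^{-\eta}$ basis vectors whose span $\mathcal S$ satisfies
\[
\mathrm{dist}\big(A(\theta)e^{-2\pi\I\theta\cdot x},\mathcal S\big)^2\le C\tau|K|\,\norm A_{C^p(K)}^2
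\]
for all $A\in C^p(K)$. The constants $C$ and $p$ depend only on $d$ and $\eta$.
\end{lemma}

\begin{proof}
\emph{Step 1: folding.} Use the coordinates \eqref{eqn:prism}. The center of $K$ is dyadic rational, so $y\mapsto-y$ preserves the grid $L^{-1}\ZZ^d$ for large $L$. Fix a smooth real function $\alpha(y_d)$ equal to $0$ for $y_d\le-1/4$ and to $\pi/2$ for $y_d\ge1/4$. Extend a function $F$ on $K$ by zero, and define for $y_1>0$
\[
\begin{pmatrix}F_+(y)\\F_-(y)\end{pmatrix}
=\begin{pmatrix}\cos\alpha&\sin\alpha\\-\sin\alpha&\cos\alpha\end{pmatrix}
\begin{pmatrix}F(y)\\F(-y)\end{pmatrix}.
\]
The slab $|y'|_\infty<1$, $|y_d|<1/2$ lies in both $K$ and $-K$. Below it the matrix is the identity, and above it the matrix is a signed exchange. Hence $F_\pm$ is supported on the parallelepiped
\[
Y_\pm=\{y_1>0,\ |y'|_\infty<1,\ |y_d\pm\sigma\cdot y'|<1\},\qquad|Y_\pm|=|K|/2 .
\]
The map $F\mapsto(F_+,F_-)$ is unitary from the grid functions on $K\setminus\{y_1=0\}$ onto the pairs of grid functions on $Y_+$ and $Y_-$.

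If $F=Ae^{-2\pi\I\theta\cdot x}$, then each $F_\pm$ has the form $A_1e^{-2\pi\I\theta\cdot x}+A_2e^{2\pi\I\theta\cdot x}$, where the $C^p$ norms of $A_1,A_2$ on $Y_\pm$ are at most $C\norm A_{C^p(K)}$. For large $L$, the omitted hyperplane contributes at most $\tau|K|\norm A_\infty^2$ to the squared norm. It therefore suffices to treat one function $Ae^{-2\pi\I\theta\cdot x}$ on $Y=Y_\pm$.

We can write $Y=\{s\in(0,1)^d\}$ with $s_j=(\theta_j-z_j)/w_j$. The widths $w_j$ are dyadic rationals, $z_1,\dots,z_{d-1}$ are constants, and $z_d$ is an affine function of $\theta'$. The change of variables between $s$ and $y$ has bounded coefficients in both directions. For large $L$ the numbers $M_j=w_jL$ are integers. Let $2^{J_L}$ be the largest power of two that divides all of them. Then $J_L\to\infty$.

\emph{Step 2: wavelets.} Let $m_0$ be Meyer's filter \cite{Daub}. It is a smooth real $1$-periodic function, equal to $1$ for $|s|\le1/6$ and to $0$ for $1/3\le|s|\le1/2$, with $m_0(s)^2+m_0(s+1/2)^2=1$. Put $m_1(s)=e^{2\pi\I s}m_0(s+1/2)$ and
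\[
\phi_k(s)=2^{k/2}\prod_{0\le i<k}m_0(2^is),\qquad\omega_k(s)=\sqrt2\,m_1(2^{k-1}s)\,\phi_{k-1}(s).
\]
For $k\ge1$, the function $\phi_k$ is supported within $\frac232^{-k}$ of $\ZZ$. The function $\omega_k$ is supported at distances between $\frac132^{-k}$ and $\frac432^{-k}$ from $\ZZ$, and $|\omega_k^{(p)}|\le C_p2^{k/2+kp}$.

Let $X$ be any coset of $M^{-1}\ZZ$ in $\RR/\ZZ$, with $M$ even and with normalized counting measure. The matrix $(m_j(s+i/2))_{i,j=0,1}$ is unitary for every $s$. Hence
\[
(F_0,F_1)\mapsto\sqrt2\,\big(m_0(s)F_0(2s)+m_1(s)F_1(2s)\big)
\]
is unitary from $\ell^2(2X)^2$ onto $\ell^2(X)$. If $2^J$ divides $M$, iteration shows that the functions $\omega_k(s)e^{2\pi\I2^kls}$, with $1\le k\le J$ and $0\le l<2^{-k}M$, are orthonormal. Their orthogonal complement consists of functions supported in the support of $\phi_J$.

On $Y$ define
\[
B_{k,l}=|Y|^{-1/2}\prod_{j=1}^d\omega_{k_j}(s_j)e^{2\pi\I2^{k_j}l_js_j},\qquad1\le k_j\le J_L,\quad0\le l_j<2^{-k_j}M_j .
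\]
These functions vanish near $\partial Y$. For fixed $s'$, the grid values of $s_d$ form a coset of $M_d^{-1}\ZZ$, and $s'$ itself ranges over a product grid. Summing first over $s_d$ shows that the $B_{k,l}$ are orthonormal. Likewise, for $J\le J_L$, expanding first in $s_d$ shows that the span of those with all $k_j\le J$ contains every grid function supported in $[2^{-J},1-2^{-J}]^d$.

The basis of the lemma is obtained by pulling back both families $B_{k,l}$ to $K$ and completing them arbitrarily. If $L$ is too small for this construction, we take any basis.

\emph{Step 3: sparsity.} Take $J=\lceil\log_2(2/\tau)\rceil$, and $L$ so large that $J_L\ge J$. By Step 2, keeping only the scales with all $k_j\le J$ costs at most $C\tau|Y|\norm A_\infty^2$ in squared norm.

Fix such a multi-index $k$. Define $\xi(x)$ by $-\theta\cdot x=\xi(x)\cdot s+\text{const}$, that is,
\[
\xi_d=-w_dx_d,\qquad\xi_j=-w_j(x_j+x_d\,\partial_jz_d)\quad(j<d).
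\]
Let $c_{k,l}$ be the coefficient of $Ae^{-2\pi\I\theta\cdot x}$ on $B_{k,l}$. For $p>d$, Poisson summation and $p$ integrations by parts give
\[
|c_{k,l}|\le C\norm A_{C^p}|Y|^{1/2}2^{-|k|_1/2}\sum_{\tilde x\in x+L\ZZ^d}\big(1+|l-2^{-k}\xi(\tilde x)|\big)^{-p},
\]
where $2^{-k}$ acts componentwise.

As $(l,\tilde x)$ varies, the points $l-2^{-k}\xi(\tilde x)$ are at least $1$ apart. Indeed, if two pairs differ in $(l_d,\tilde x_d)$, the last coordinates of the points differ by a nonzero integer. Otherwise the pairs differ in some $(l_j,\tilde x_j)$, and the $j$-th coordinates differ by a nonzero integer.

Let $R\ge1$, and keep the indices $l$ for which one of these points has length at most $R$. There are at most $CR^d$ of them, and they do not depend on $A$. The remaining $|c_{k,l}|$ add up to at most $C\norm A_{C^p}|Y|^{1/2}2^{-|k|_1/2}R^{d-p}$. Choose $R=\tau^{-\eta/(2d)}$ and $p\ge d+d/\eta$. After squaring and summing over $k$, the error is at most $C\tau|Y|\norm A_{C^p}^2$. The number of vectors kept is at most $CJ^dR^d\le C\tau^{-\eta}$.
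\end{proof}

\subsection{Selection of the system orbitals}

{\em Proof of Theorem~\ref{thm:upper}}.
In the Fourier representation, let $\Phi_L$ consist of the bases of Lemma~\ref{lem:basis} for the prisms of Lemma~\ref{lem:dec}, together with one normalized point mass for each remaining point of $\Omega\cap\Lambda^*$.

Fix $0<V\le1$ and put $\delta=V^{1-\beta}$. In each prism with $|K|\ge V$, select the vectors given by Lemma~\ref{lem:basis} for the site $x$, with $\tau=V/|K|$ and $\eta=\beta/2$. There are finitely many such prisms, so one threshold for $L$ serves them all. By Lemma~\ref{lem:dec}(ii), the number of selected orbitals is at most
\[
C\sum_{j\ge0}2^{j\beta/2}(2^jV)^{-\beta}\le CV^{-\beta}.
\]
We add one orbital with $\varphi^*H_0\varphi\ge-\delta$. It exists for large $L$, because $\Omega\cap\Lambda^*$ has points arbitrarily close to $\Sigma$ and $h$ varies by a bounded factor on each prism. Thus $|S|\le C_2V^{-\beta}$.

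The projector $P_b$ is block diagonal with respect to the prisms and the remaining points. On each block, $\lambda-h$ varies by a bounded factor, uniformly in $\lambda>0$. On $\Omega$ we have
\[
\hat r_{\lambda,x}(\theta)=(\lambda-h(\theta))^{-1}e^{-2\pi\I\theta\cdot x},
\]
and Lemma~\ref{lem:dec}(i) gives $\norm{(\lambda-h)^{-1}}_{C^p(K)}\le C/(\lambda+\epsilon_K)$. Therefore each prism with $|K|\ge V$ contributes at most
\[
C(\lambda+\epsilon_K)\cdot V(\lambda+\epsilon_K)^{-2}\le CV/\lambda
\]
to $\norm{(\lambda-H_0)^{1/2}P_br_{\lambda,x}}^2$. There are at most $CV^{-\beta}$ such prisms.

The other prisms have total volume at most $C\sum_{j\ge0}(2^{-j}V)^{1-\beta}\le C\delta$. So for large $L$ all other blocks together contain at most $C\delta N$ grid points, and they contribute at most $C\delta/\lambda$. The same argument with the amplitude $A=1$ applies to $P_0e_x$. We conclude that
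\[
\norm{(\lambda-H_0)^{1/2}P_br_{\lambda,x}}^2\le C\delta/\lambda,\qquad\norm{P_be_x}^2\le C\delta .
\]
For large $L$ we have $\mu_L\le\delta$, and Lemma~\ref{lem:nu} gives $\int_{\lambda>\delta}\lambda^{-1}\ud\nu_L\le C\log(2/\delta)$. Proposition~\ref{prop:up}(b) now yields
\[
\err(\Phi_L,x,S)\le C\delta\log(2/\delta).
\]
For $n\ge C_2$ choose $V=(n/C_2)^{-1/\beta}$, so that $\delta=(n/C_2)^{-2/(d-1)}$. For smaller $n$ use $\err\le2|t|$.\qquad\endproof

\begin{rem}\rm
At depth $\delta$ below the Fermi level, a typical prism has width $\sqrt\delta$ and thickness $\delta$. In real space it corresponds to wave packets of length $\delta^{-1}$ along the Fermi velocity and of width $\delta^{-1/2}$. The defect needs a few such packets in each of about $\delta^{-(d-1)/2}$ directions, whereas a ball of radius $\delta^{-1}$ contains about $\delta^{-d}$ orbitals. Because of the folding, an orbital of $\Phi_L$ may consist of several packets that are far apart. We do not claim that it is localized around one center.
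\end{rem}

\section{Conclusion}\label{sec:conclusion}

We have determined the limits of building the bath of PET from a fixed gauge, for on-site defects in two classes of linear periodic models. For the insulators considered here, no gauge or selection rule improves the exponent $1/d$ given by nearsightedness. For single band metals with a curved Fermi surface, selection by distance loses a power of $n$, and the optimal error is of order $n^{-2/(d-1)}\log n$.

Several questions remain. We have not quantified the thresholds $L_0$ or tested the wave packet gauge numerically, so its value at moderate system sizes is unknown. The optimal constant in the exponent for insulators is open, as is the metallic upper bound for several bands and general local perturbations. Finally, the perturbative correction of \cite{LZ} updates every bath orbital and so falls outside the variational problem \eqref{eqn:pet}. It would be useful to know how much it improves these rates, particularly in self-consistent calculations.

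\end{document}
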